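\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ub}{\overline{u}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\title{Singular harvesting of an SPDE with space-mean competition:\\
hexagonal crystallization for small diffusion and weak noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study singular harvesting of a logistic stochastic partial differential equation (SPDE) with space-mean competition in dimension two or three. The diffusivity $\eps^2$ tends to zero, while the habitat and the horizon grow sufficiently fast. If the noise intensity satisfies $\beta|\log\eps|\to0$, we find the optimal yield over all adapted strategies up to $o(\eps)$. We prove that every strategy which is optimal to this accuracy crystallizes near most points of space and time. In the plane the population is kept in regular hexagonal reserves on a triangular lattice. In space the reserves form the hexagonal close packing; the face-centred cubic lattice and the other stackings are excluded. Asymptotically, all harvesting takes place on the borders of the reserves. If $\beta$ is below a fixed small constant but $\beta|\log\eps|\to\infty$, the loss of yield is instead of exact order $\eps\beta|\log\eps|$.
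\end{abstract}

\section{Introduction}

Suppose that the fish in a lake $D$ diffuse, reproduce in a random environment, and compete with all other fish within distance $\theta$. Under harvesting, their density follows the equation
\[
du(t,x)=\Big[\tfrac12\Delta u(t,x)+u(t,x)\big(\alpha-\alpha_1\ub(t,x)\big)\Big]dt+\sigma u(t,x)dB(t)-\xi(dt,dx).
\]
Here $\ub(t,x)$ is the mean of $u(t,\cdot)$ over the ball of radius $\theta$ about $x$, $B$ is a real Brownian motion, and the nonnegative measure $\xi$ is the catch. We want to maximize the expected total catch plus the terminal stock. Where and when should one fish?

Singular control of SPDEs with such a \emph{space-mean} term was introduced by Agram, Hilbert and {\O}ksendal \cite{AHO}; see also \cite{AHMO}. They give maximum principles whose adjoint equation is a reflected backward SPDE, and they apply them to a linear harvesting model. The logistic model above has the general form considered there, but it is not concave, because averaging over a ball is not a positive semidefinite operator. First order conditions therefore do not identify the optimum.

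We solve the problem asymptotically when the range of competition is large compared with the diffusion length, that is, when $\eps=1/(\theta\sqrt\alpha)$ is small. For a large habitat, a long horizon and weak noise, the answer is a crystal of no-take reserves. For $d=2$ the reserves are regular hexagons on a triangular lattice. For $d=3$ there are uncountably many densest packings, and they all give the same yield to leading order. Diffusion selects one of them, the hexagonal close packing. The precise assumptions and statements are in Section \ref{main}.

\begin{remark}[Earlier work]\rm
For a well-mixed population a threshold policy is optimal; see Lungu and {\O}ksendal \cite{LO} and Alvarez and Hening \cite{AH}. For spatial models with local competition, Neubert \cite{Ne} found optimal reserves in one dimension, existence and optimality conditions are given in \cite{BCS,AB}, and Uecker \cite{Ue} computed patterned optimal states of a vegetation model. Pattern formation by nonlocal competition, without control, is studied in \cite{FKK}.

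The connection with packings is classical at the static level. It follows from the theorem of Motzkin and Straus \cite{MS}, and it appears in S\"ut\H{o}'s work on penetrable spheres \cite{Su}. Together with the threshold theory, it accounts for the leading term of the yield. Our contribution is the next term and the structure of the optimal strategies. We know of no earlier crystallization theorem for a harvesting problem. For particle systems see \cite{Th,FT} and the survey \cite{BL}. Mazel, Stuhl and Suhov \cite{MSS} use Hales's local inequalities to count defects in a lattice gas.

We borrow the thinning of Mat\'ern \cite{Ma}, which is the continuum form of the Caro--Wei argument for independent sets, and the random blow-up method of Sandier and Serfaty \cite{SS}. First order expansions of packing densities along contact directions occur in Kallus \cite{Ka}. For $d=3$ we use published, computer-assisted results from Hales's proofs of the Kepler conjecture \cite{H05,H12}. They are stated in Section \ref{pack}.
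\end{remark}

\section{The optimization problem}

Let $d\in\{2,3\}$ and $D=(0,R)^d$. Let $K_r(x)$ be the open ball of radius $r$ about $x$, and put $K_r=K_r(0)$. After a change of units, with $\beta=\sigma\sqrt{2/\alpha}$, the model becomes
\begin{equation}\label{spde}
du=\big[\eps^2\Delta u+u(2-\ub)\big]dt+\beta u\,dB-\xi(dt,dx),\qquad \ub(t,x)=\int_{K_1(x)}u(t,y)dy,
\end{equation}
with $u(0^-)=u_0$ in $D$ and $u=0$ outside $D$.

\begin{definition}
An \emph{admissible control} is an adapted, finite, nonnegative random measure $\xi$ on $[0,T]\times\overline D$, together with an adapted, measurable, $L^1(D)$-valued process $u\geq0$, such that \eqref{spde} holds when tested against every $f\in C_b^2(\R^d)$ and integrated over $[0,t]$, $t\le T$.
\end{definition}

The part of $\xi$ on $\partial D$ is the loss through the shore, and it earns nothing. Impulses, local times and harvesting on null sets are all allowed. The performance, the normalized yield and the optimal yield are
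\[
J(\xi)=\E\Big[\xi([0,T]\times D)+\int_Du(T,x)dx\Big],\qquad
\cY(\xi)=\frac{J(\xi)}{\rho R^dT},\qquad \cY^*=\sup_\xi\cY(\xi),
\]
where $\rho=2/\sqrt3$ for $d=2$ and $\rho=\sqrt2$ for $d=3$. All limits are taken along a sequence of data $(\eps,\beta,R,T,u_0)$ such that, for a fixed $c_0>0$,
\begin{equation}\label{A}
\eps\to0,\qquad \eps R\to\infty,\qquad \frac{\eps T}{|\log\eps|}\to\infty,\qquad c_0\le u_0\le c_0^{-1},\qquad 0\le\beta\le\tfrac14 .
\end{equation}
The letters $c,C$ denote positive constants which do not vary along the sequence.

Put $Z(t)=\exp(\beta B(t)-\beta^2t/2)$. By the It\^o formula we have, pathwise and weakly on $\R^d$,
\begin{equation}\label{path}
\partial_t(u/Z)=\eps^2\Delta(u/Z)+(2-\ub)\,u/Z-\xi/Z .
\end{equation}
In particular, Duhamel's formula gives
\begin{equation}\label{dom}
u(t+s)\le e^{2s}\,\frac{Z(t+s)}{Z(t)}\,e^{s\eps^2\Delta}u(t).
\end{equation}

\subsection{A well-mixed population}

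For $\beta>0$ put $\mu(x)=x^{4/\beta^2-2}e^{-2x/\beta^2}$ and
\[
F(x)=\frac{\int_0^xs(2-s)\mu(s)ds}{\int_0^x\mu(s)ds}=\frac{\beta^2x^2\mu(x)}{2\int_0^x\mu(s)ds}.
\]
For $\beta=0$ put $F(x)=x(2-x)$. Let $\ell=\ell(\beta)=\max F$, and let $b$ be the maximum point. These are the optimal long-run yield and the optimal threshold for $dm=m(2-m)dt+\beta m\,dB$; see \cite{AH}. Define $g=\ell/F$ on $(0,b]$ and $g=1$ on $[b,\infty)$.

\begin{lemma}\label{scalar}
We have $b\ge1$ and $(b-1)^2=1-\ell\le2\beta^4$. The function $g$ is $C^1$ and nonincreasing. On $(0,b]$ it satisfies
\begin{equation}\label{ode}
\tfrac12\beta^2x^2g'+x(2-x)g=\ell,\qquad xg\le b,\qquad x|g'|\le g .
\end{equation}
\end{lemma}

\dproof
The case $\beta=0$ is explicit. For $\beta>0$, $F'$ has the sign of $x(2-x)-F$. Hence $F$ increases up to a point $b\in(1,2)$, where $F(b)=b(2-b)$, and decreases afterwards. On $(0,1]$ we have $(\log\mu)'\ge\beta^{-2}$. Comparison with an exponential law gives $1-\ell\le1-F(1)\le2\beta^4$. The equation in \eqref{ode} is the identity $(\frac12\beta^2x^2\mu g)'=\ell\mu$. The two inequalities hold because
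$xg(x)=2\ell\beta^{-2}\int_0^1s^{4/\beta^2-2}e^{2x(1-s)/\beta^2}ds$ is increasing.
\fproof

\subsection{The shape of a reserve}

A \emph{packing} is a subset of $\R^d$ with mutual distances at least $1$. For $d=2$, a \emph{close packing} is a congruent copy of the triangular lattice $\Lambda_2$ of spacing $1$. For $d=3$, it is any densest stacking of such triangular layers. The stacking $ABAB\ldots$ is the hexagonal close packing (HCP), denoted by $\Lambda_3$. The stacking $ABCABC\ldots$ is the face-centred cubic lattice (FCC). Close packings have $\rho$ points per unit volume and covering radius at most $1/\sqrt2$.

The \emph{pattern} at a point of a close packing is the set $\cN$ of the $z$ unit vectors leading to its neighbours. Here $z=6$ for $d=2$ and $z=12$ for $d=3$. Up to rotation there is one pattern in the plane, and there are two in space, those of FCC and HCP. Every pattern satisfies
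\begin{equation}\label{design}
\sum_{n\in\cN}n=0,\qquad \frac1z\sum_{n\in\cN}n\otimes n=\frac1d\,\mathrm{Id}.
\end{equation}
Conversely, a nonempty packing in which every point has one of these patterns is a close packing \cite[\S1.3]{H12}.

For a probability density $\varphi$ on $\R^d$ put
\[
h_\varphi(n)=\operatorname*{ess\,sup}_{\{\varphi>0\}}n\cdot y,\qquad W(\varphi)=\frac1z\sum_{n\in\cN}h_\varphi(n),\qquad \lambda(\varphi)=\frac{\|\nabla\varphi\|_2^2}{\|\varphi\|_2^2},
\]
with $\lambda(\varphi)=\infty$ if $\varphi\notin H^1$. By \eqref{design}, $W$ is translation invariant. Let $r(\cN)=\inf W\sqrt\lambda$, and let $r_d$ be this number for the pattern of $\Lambda_d$. Finally, put
\[
\Pi(\varphi)=2W(\varphi)/r_d+\lambda(\varphi)-3 .
\]

\begin{lemma}\label{shape}
(i) The infimum $r(\cN)$ is attained. The minimizers with $\lambda=1$ are the translates of one centred density $\psi_\cN$. It is the first Dirichlet eigenfunction of the polytope
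\[
P_\cN=\{y:n\cdot y\le h_{\psi_\cN}(n)\text{ for all }n\in\cN\},
\]
which has all the symmetries of $\cN$. For $d=2$ this is a regular hexagon with inradius $r_2$.

(ii) $r(\mathrm{HCP})<r(\mathrm{FCC})$.

(iii) $\Pi\ge0$. For each $\delta>0$ there is $\delta'>0$ such that, if $\Pi(\varphi)\le\delta'$, then $\cN$ is congruent to the pattern of $\Lambda_d$ and $\varphi$ is within $\delta$ in $L^1$ of a translate of $\psi_\cN$.
\end{lemma}

\dproof
(i) Translate so that $0$ lies in the support of $\varphi$. Then $0\le h_\varphi(n)\le zW$, so the support has diameter at most $CW$. Hence
\begin{equation}\label{L2low}
\|\varphi\|_2\ge cW(\varphi)^{-d/2}.
\end{equation}
Nash's inequality gives $\|\varphi\|_2\le C\lambda(\varphi)^{d/4}$. Thus densities with bounded $W$ and $\lambda$ are precompact in $L^1\cap L^2$ up to translation. Both functionals are lower semicontinuous, and $W\sqrt\lambda$ is invariant under dilation, so a minimizer $\varphi$ exists. It must be the first eigenfunction of $\{y:n\cdot y\le h_\varphi(n),\ n\in\cN\}$.

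For convex bodies, $\lambda_1^{-1/2}$ is concave under Minkowski addition \cite{BrL}, with equality only for homothetic bodies \cite{Co}. If $P,P'$ are optimal with $\lambda_1=1$, then $(P+P')/2$ has the same value of $W$ and has $\lambda_1\le1$. Equality must hold, so $P'$ is a translate of $P$. The symmetries follow from uniqueness.

(ii) Place six vectors of the FCC pattern in the plane $y_3=0$. The HCP pattern is obtained by replacing the three lower vectors with the mirror images of the three upper ones. By (i), the FCC optimum $\psi$ is even, and it lives on the rhombic dodecahedron $P$ whose twelve heights all equal $h=r(\mathrm{FCC})$. Put $\tilde\psi(y)=\psi(y_1,y_2,|y_3|)$. Since $\psi$ is even, $\tilde\psi$ has mass $1$ and $\lambda(\tilde\psi)=1$. Its support satisfies $n\cdot y\le h$ for all HCP vectors $n$. Thus $r(\mathrm{HCP})\le h$.

If equality held, $\tilde\psi$ would be an eigenfunction, hence analytic near $0$. By analytic continuation, $\psi$ would equal its mirror image on $P\cap P'$, where $P'$ is the mirror image of $P$. But $P'\ne P$, so some point of $\partial P'$ is interior to $P$. There $\psi$ is positive and its mirror image vanishes, a contradiction.

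(iii) With $x=W/r_d$ we have $\Pi\ge2x+(r(\cN)/r_d)^2x^{-2}-3\ge0$. So $\Pi\to0$ forces $r(\cN)=r_d$, $W\to r_d$ and $\lambda\to1$. Now use (ii), and the compactness and uniqueness in (i).
\fproof

\subsection{Main results}\label{main}

\begin{theorem}[Optimal yield]\label{T1}
Assume \eqref{A} and $\beta|\log\eps|\to0$. Then
\[
\cY^*=\ell(\beta)-2d\,r_d\,\eps+o(\eps).
\]
\end{theorem}

A \emph{$\delta$-crystal} consists of a congruent copy $\Lambda$ of $\Lambda_d$ and centres $x_a$, $a\in\Lambda$, with $|x_a-a|\le\delta$. Write $P_a$ and $\psi_a$ for the polytope and the eigenfunction of the pattern at $a$. The \emph{reserves} of the crystal are the sets $x_a+\eps P_a$. Its density and its border are
\[
\Phi(y)=\sum_{a\in\Lambda}\eps^{-d}\psi_a\Big(\frac{y-x_a}\eps\Big),\qquad \Gamma=\bigcup_{a\in\Lambda}(x_a+\eps\,\partial P_a).
\]

\begin{theorem}[Crystallization]\label{T2}
Assume \eqref{A} and $\beta|\log\eps|\to0$. Let $\xi$ be admissible controls with $\cY(\xi)\ge\cY^*-o(\eps)$. Fix $Q,\delta>0$, and choose $(t,x)$ uniformly in $[0,T-Q]\times D$, independently of $(u,\xi)$. With probability tending to $1$, there is a $\delta$-crystal such that
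\begin{gather}
\int_t^{t+Q}\!\!\int_{K_Q(x)}|u(s,y)-\Phi(y)|\,dy\,ds\le\delta,\label{cr1}\\
\xi\big([t,t+Q]\times\{y\in K_Q(x):\operatorname{dist}(y,\Gamma)>\delta\eps\}\big)\le\delta .\label{cr2}
\end{gather}
\end{theorem}

The next result shows that $1/|\log\eps|$ is the true noise threshold for Theorem \ref{T1}. It covers every sufficiently small fixed $\beta>0$.

\begin{theorem}[Stronger noise]\label{T3}
There is $\beta_0>0$ such that, if \eqref{A} holds, $\beta\le\beta_0$ and $\beta|\log\eps|\to\infty$, then
\[
0<\liminf\frac{\ell(\beta)-\cY^*}{\eps\beta|\log\eps|}\le\limsup\frac{\ell(\beta)-\cY^*}{\eps\beta|\log\eps|}<\infty .
\]
\end{theorem}

\begin{remark}\rm
No periodicity, stationarity or symmetry is assumed of the controls. The conclusion of Theorem \ref{T2} is local: the crystal may depend on $(t,x)$ and on chance. We do not claim exact periodicity for fixed $\eps$. Nor do we determine the optimal stacking when $\beta|\log\eps|\not\to0$.
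\end{remark}

\section{A harvesting strategy}

Catching every fish as it leaves a reserve would force us to harvest when the stock is below its threshold. We use the following rule instead.
\begin{itemize}
\item While the mass of a reserve is below $b$, let the population spread beyond the border.
\item When the mass reaches $b$, harvest just enough to keep it there, and take the fish which have escaped first.
\item At an outer fence, which is rarely reached, catch everything.
\end{itemize}

\begin{proposition}\label{constr}
Assume \eqref{A}. For each $\kappa\in(0,1]$ there are $\beta_\kappa,c,C>0$ such that, for $\beta\le\beta_\kappa$ and $0<\Theta\le|\log\eps|^2$,
\[
\cY^*\ge\ell-2d\,r_d(1+\kappa+\Theta)\eps-Ce^{-c\Theta/\beta}-o(\eps).
\]
For $\beta=0$ the exponential is read as $0$.
\end{proposition}

\dproof
\emph{Placing the reserves.} Put $k=1+\kappa+\Theta$. By symmetry, the heights $h(n)$ of the polytopes $P_a$, $a\in\Lambda_d$, take one value if $d=2$. If $d=3$, they take one value on horizontal vectors and one on the others. Hence there is a diagonal matrix $A=\mathrm{Id}+O(k\eps)$ with $n\cdot An=1+2k\eps h(n)$ for all contact vectors $n$.

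Consider the cells $Aa+k\eps P_a$. Neighbouring cells are separated by a slab of width $1$, and the other cells are further apart. So if $u$ is supported in the cells, then on each cell $\ub$ equals the mass of that cell. By \eqref{design}, $\operatorname{tr}(A-\mathrm{Id})=2dr_dk\eps$. Thus $D$ contains $\rho R^d(1-2dr_dk\eps+o(\eps))$ cells. It remains to control one cell, which we magnify by $1/\eps$.

\emph{A family of profiles.} Let $\Omega$ be the interior of $kP_a$. Let $\varphi$ be the first eigenfunction of $(1+\kappa)P_a$, with mass $1$ and eigenvalue $\lambda=(1+\kappa)^{-2}$. Then $\nu=\Delta\varphi+\lambda\varphi$ is a nonnegative measure of mass $\lambda$ on $(1+\kappa)\partial P_a$. With $\Delta_\Omega$ the Dirichlet Laplacian, put
\[
\Psi_s=e^{\lambda s}e^{s\Delta_\Omega}\varphi,\qquad M(s)=\int\Psi_s,\qquad j=\lambda-M'/M\in[0,\lambda).
\]
We have $\partial_s\Psi_s=e^{\lambda s}e^{s\Delta_\Omega}\nu\ge0$. Also $\partial_s\Psi_s=\Delta\Psi_s+\lambda\Psi_s-\pi_s$ on $\R^d$, where the flux $\pi_s\ge0$ through $\partial\Omega$ has mass $jM$. Since $\lambda>\lambda_1(\Omega)$, the map $s\mapsto\zeta=\log M(s)$ is an increasing bijection of $[0,\infty)$. We regard $j$ as a smooth function of $\zeta$, with $j(0)=0$.

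The diffusion generated by $\Delta$, started in $(1+\kappa)P_a$, leaves $\Omega$ by time $s$ with probability at most $p(s)=Ce^{-c\Theta^2/s}$. Therefore $jM=\lambda M-M'\le\lambda e^{\lambda s}p$ and $M\ge e^{\lambda s}(1-p)$. For $s\le c'\Theta^2$ we have $p\le\frac13$, so $j\le\frac32\lambda p\le\lambda/2$ and $\zeta\ge\lambda s/2$. For larger $s$ we have $\zeta\ge c\Theta^2$ and $j\le1$. In both cases
\begin{equation}\label{leak}
j(\zeta)\le Ce^{-c\Theta^2/\zeta}.
\end{equation}

\emph{The control.} At time $0$, harvest down to $m(0)\varphi$ with $m(0)=c\eps^d$. This is possible because $u_0\ge c_0$. Write $m=be^{-X}$, and solve in $[0,\infty)^2$, with $\zeta(0)=0$,
\begin{align*}
dX&=-\big(2-m-j(\zeta)-\tfrac12\beta^2\big)dt-\beta\,dB+d\eta,\\
d\zeta&=\big(\lambda-j(\zeta)\big)dt-d\eta+d\eta'.
\end{align*}
Here $\eta$ increases only when $X=0$, and $\eta'$ only when $\zeta=0$. The reflection is a composition of two one-dimensional Skorokhod maps, and the drift is bounded and locally Lipschitz. So there is a unique strong solution. Since $\lambda-j\ge0$, we have $d\eta'\le d\eta$.

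Set $u=me^{-\zeta}\Psi_s$ with $s=s(\zeta)$. Then $ds=dt-(M/M')(d\eta-d\eta')$. The It\^o formula gives $du=[\Delta u+u(2-m)]dt+\beta u\,dB-d\xi$, where
\[
d\xi=me^{-\zeta}\pi_s\,dt+u\,d\eta'+\frac m{M'(s)}\,\partial_s\Psi_s\,(d\eta-d\eta')\ge0 .
\]
So the control is admissible. Its total mass is $mj\,dt+m\,d\eta$.

\emph{The yield.} Let $v'=g$. By \eqref{ode}, $dv(m)=(\ell-mgj)dt+\beta mg\,dB-m\,d\eta$. Hence
\[
\E\int_0^Tm\,d\eta\ge\ell T-b\,\E\int_0^Tj(\zeta(t))dt-C|\log\eps| .
\]
The process $U=X+\zeta\ge\zeta$ satisfies $dU=-(2-m-\lambda-\frac12\beta^2)dt-\beta dB+d\eta'$, and $\eta'$ increases only when $U=0$. For $\beta\le\beta_\kappa$ the drift is at most $-c_1$, where $c_1=(1-\lambda)/2$. Decompose at the last zero of $U$ before $t$, and use the exponential law of the maximum of a Brownian motion with negative drift. This gives
\[
\mathbb P(U(t)>x)\le2e^{-c_1x/\beta^2}\qquad\text{for }t\ge2U(0)/c_1=O(|\log\eps|).
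\]
For such $t$, the choice $x=\Theta\beta$ and \eqref{leak} give $\E j(\zeta(t))\le Ce^{-c\Theta/\beta}$. If $\beta=0$, then $U(t)=0$ for such $t$. Multiplying by the number of cells completes the proof.
\fproof

\section{Packings and a verification lemma}\label{pack}

\subsection{A quantitative packing inequality}

A packing $S$ is \emph{$(Q,\delta)$-close-packed at $x$} if there is a close packing $\Lambda$ such that every point of $S\cap K_Q(x)$ is within $\delta$ of $\Lambda$, and every point of $\Lambda\cap K_Q(x)$ is within $\delta$ of $S$. A point $v\in S$ is \emph{$\delta$-regular} if $S$ is $(10,\delta)$-close-packed at $v$. For small $\delta$, such a point has $z$ neighbours $v'$ at distance close to $1$. We let $G(v)\ge0$ be the mean of the $z$ gaps $|v'-v|-1$. From now on,
\[
N=\rho(R+1)^d .
\]

\begin{proposition}\label{packing}
Let $S\subset D$ be a packing.

(i) For all small $\delta$, \ $N-\#S\ge d(1-C\delta)\sum_{v\ \delta\text{-regular}}G(v)\ge0$.

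(ii) For all $Q,\delta>0$, the set of $x\in D$ at which $S$ is not $(Q,\delta)$-close-packed has volume at most $C_{Q,\delta}(N-\#S+R^{d-1})$.
\end{proposition}

For $d=3$ we need the following results of Hales. They are stated for a saturated periodic packing $V$ with minimal distance $2$.

\begin{description}
\item[(H1)] \cite[\S1.1]{H05}. To each $v\in V$ is attached a \emph{decomposition star}. It belongs to a compact space, on which the relative positions of the nearby points of $V$ are continuous functions. There is a continuous score on this space such that the mean Voronoi volume of $V$, minus $4\sqrt2$, is at least a positive constant times the mean amount by which the score falls short of its maximum. At a maximizing star, the neighbours of $v$ form the FCC or the HCP pattern.

\item[(H2)] \cite[\S6.3]{H12}. Up to null sets, space is partitioned into \emph{Marchal cells}. Each comes from a list $v_0,\dots,v_3\in V$ whose Voronoi cells meet successively in a face, an edge and a vertex $\omega_3$. If the circumradius of the list is less than $\sqrt2$, the cell is $\operatorname{conv}\{v_0,\dots,v_3\}$. Otherwise let $\omega_0=v_0$, and let $\omega_i$ be the point nearest to $\omega_{i-1}$ in the common Voronoi face of $v_0,\dots,v_i$. Let $\omega'=\omega_2$ if $v_0v_1v_2$ has circumradius at least $\sqrt2$. If not, let $\omega'$ be the point of $[\omega_2,\omega_3]$ at distance $\sqrt2$ from $v_0$. The cell is then one of the following:
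\begin{itemize}
\item a subset of $\operatorname{conv}\{\omega_0,\dots,\omega_3\}$;
\item the simplex $\operatorname{conv}\{v_0,v_1,v_2,\omega'\}$;
\item the wedge between $\omega'$ and $\omega_3$ of the double cone with apices $v_0,v_1$ and generators of length $\sqrt2$.
\end{itemize}
The solid angles of the cells at a point of $V$ add up to $4\pi$. Their dihedral angles along an edge $vv'$ of length less than $2\sqrt2$ add up to $2\pi$.

\item[(H3)] \cite[Lemma 6.92, Theorem 6.93, Lemma 6.95]{H12}; see also \cite{Sc}. Let $\mathsf L(t)=(2.52-t)_+/0.52$. There are constants $m_1,m_2>0$ with $8m_1-96m_2=4\sqrt2$ for which the following holds. Put
\[
\gamma(X)=\operatorname{vol}X-\frac{2m_1}\pi\sum_v\operatorname{sol}(X,v)+\frac{8m_2}\pi\sum_{vv'}\operatorname{dih}(X,vv')\,\mathsf L(|v-v'|),
\]
where the sums run over the points and the pairs of points of $V\cap X$. Then $\gamma(X)\ge0$ for every cell with no \emph{critical} edge. Critical edges have length between $2.46$ and $2.66$. The sum of $\gamma$ over the remaining cells in one period is nonnegative. Finally, $\sum_{v'\ne v}\mathsf L(|v-v'|)\le12$ for every $v\in V$.
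\end{description}

\noindent Proof of Proposition \ref{packing}.\quad
Extend $S+(R+1)\mathbb Z^d$ to a saturated packing $V$ with the same periods. Write $\#V$ for its number of points per period, so that $N-\#S=(N-\#V)+(\#V-\#S)$. There is no room for a new point within distance $9$ of a regular point, so $V=S$ there.

\emph{The plane.} There are $2\#V$ Delaunay triangles per period. Each has sides at least $1$ and circumradius at most $1$. Its largest angle therefore lies in $[\pi/3,2\pi/3]$, and its area is at least $\sqrt3/4$. Moreover,
\[
N-\#V=\rho\sum(\text{area}-\sqrt3/4).
\]
For a triangle at a regular point, the excess area is $(1+O(\delta))/(2\sqrt3)$ times the sum of its three gaps. This gives (i).

A triangle with small excess is close to one with sides $1,1,1$ or $1,1,\sqrt3$. In the second case the triangle across the long side is of neither kind, since opposite angles in a Delaunay triangulation add up to at most $\pi$. Hence, for each $\delta'>0$,
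\begin{equation}\label{defects}
\begin{array}{c}
\text{all but }C_{\delta'}(N-\#V)\text{ points of }V\text{ per period have $z$ neighbours}\\
\text{which form a pattern up to an error }\delta'.
\end{array}
\end{equation}

\emph{Space.} Dilate by $2$. Statement \eqref{defects} follows from (H1) by compactness. Adding up volumes and angles over a period gives
\begin{equation}\label{kepler}
4\sqrt2\,(N-\#V)=\sum_X\gamma(X)+8m_2\sum_v\Big(12-\sum_{v'\neq v}\mathsf L(|v-v'|)\Big).
\end{equation}
A close packing tiles space by regular tetrahedra and octahedra, with two of each around every edge. Near a regular point we use the corresponding slightly deformed tiles with vertices in $V$.

We claim that every cell near a regular point lies in one tile. Indeed, for small $\delta$ the point $\omega_3$ is near the centre of a tile $O$, and $v_0,\dots,v_3$ are vertices of $O$. If $O$ is a tetrahedron, its circumradius is near $\sqrt{3/2}$, and the cell is $O$ itself. Let $O$ be an octahedron. Then $\omega_1$ is the midpoint of an edge or is near the centre. Likewise $\omega_2$ is the circumcentre of a face or is near the centre, and $\omega'$ is near the centre. The wedge in (H2) is the convex hull of $v_0$, $v_1$ and an arc near the centre. So all the sets in (H2) lie in the convex set $O$.

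Thus each tile $O$ with a regular vertex is a union of cells, none of which has a critical edge. By additivity of volumes and angles, these cells contribute $\gamma(O)\ge0$ to \eqref{kepler}. Near the regular shape, a tetrahedron or an octahedron is smoothly parametrized by its edge lengths. So $\gamma(O)$ is a smooth function of the gaps. It vanishes at the regular shape, by \eqref{kepler} applied to FCC. By symmetry its partial derivatives there are all equal, say to $a_O$. Since the gaps are nonnegative, $\gamma(O)$ is at least $(a_O-C\delta)_+$ times their sum.

The vertex term in \eqref{kepler} at a regular point is a positive multiple of $G(v)$. By (H3) we may discard all other cells and vertices. We obtain $N-\#V\ge(a_*-C\delta)\sum G(v)$, where $a_*$ is the exact first order coefficient in the case that all points are regular. For FCC dilated by $1+t$ we have $G=t$ and $N/\#V=(1+t)^3$. Hence $a_*=3$, which proves (i).

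\emph{Part (ii).} Given $Q,\delta$, there are $Q',\delta'$ such that $V$ is $(Q,\delta)$-close-packed at $x$ whenever all points of $V\cap K_{Q'}(x)$ have a pattern up to $\delta'$. Otherwise a local limit would have exact patterns everywhere without being a close packing. It now suffices to exclude neighbourhoods of fixed radius around $\partial D$, the points of $V\setminus S$, and the exceptional points in \eqref{defects}.
\fproof

\subsection{From the population to a packing}

Given $u=u(t,\cdot)$, let points arrive in an auxiliary time $\tau>0$ as a Poisson process of intensity $u(y)dy\,d\tau$. Keep a point if no point, kept or not, has arrived earlier at distance less than $1$. The kept points form a packing $S=S(t)\subset D$. We write $\mathbf P$ and $\mathbf E$ for probability and expectation in this auxiliary experiment. The intensity of $S$ is
\[
w=u\int_0^\infty e^{-\tau\ub}d\tau=u/\ub ,
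\]
with $w=0$ where $u=0$. So $w$ has mass at most $1$ in any set of diameter less than $1$, and $\int w=\mathbf E\#S\le N$. The restrictions of $S$ to sets at distance at least $2$ are independent. Define
\[
m=\frac1N\int u,\qquad \chi=\frac1N\int u\,\ub-m^2,\qquad \Xi(t)=\frac1N\,\xi([0,t]\times\overline D).
\]
The inequality $(\int u)^2\le\int w\int u\ub$ and a direct expansion give, respectively,
\begin{gather}
N\chi\ge m^2\Big(N-\int w\Big)\ge0,\label{chi}\\
\Big(N-\int w\Big)+\int w(1-\ub)^2=N\big[(1-m)^2+\chi\big].\label{ident}
\end{gather}
We write $\E_T[f]=T^{-1}\E\int_0^Tf(t)dt$.

\begin{lemma}[Verification]\label{verif}
Under \eqref{A}, uniformly over admissible controls,
\begin{gather}
\E_T[\chi]+\frac1T\,\E\int_{[0,T]}\big(g(m(t^-)+\eps^2)-1\big)d\Xi(t)\le\ell-\cY(\xi)+o(\eps),\label{V1}\\
\E_T\big[(1-m)^2+\chi\big]\le1-\cY(\xi)+o(\eps).\label{V2}
\end{gather}
\end{lemma}

\dproof
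We have $dm=[m(2-m)-\chi]dt+\beta m\,dB-d\Xi$ and $J\le N\E[\Xi(T)+m(T)]$. The stochastic integrals below are martingales by \eqref{dom}. Since $N=\rho R^d(1+o(\eps))$, taking expectations gives \eqref{V2}.

Let $v(m)=\int_0^mg(x+\eps^2)dx$. We claim that $\frac12\beta^2m^2v''+m(2-m)v'\le\ell+4\eps^2$. Put $x=m+\eps^2$. If $x>b$, the left side is $m(2-m)\le\ell+2\eps^2$. If $x\le b$, then by \eqref{ode} it equals
\[
\ell+\eps^2\big[\tfrac12\beta^2(m+x)|g'(x)|+(m+x-2)g(x)\big]\le\ell+2b\eps^2 .
\]
Now apply the It\^o formula to $v(m)$. By concavity, a jump lowers $v(m)$ by at least $v'(m(t^-))\Delta\Xi(t)$. Since $v'\ge1$, $v(m(T))\ge m(T)$ and $v(m(0^-))\le C|\log\eps|$, we get \eqref{V1}.
\fproof

\section{Optimality and crystallization}

In this section we assume \eqref{A}, $\beta\to0$ and $\cY(\xi)\ge\ell-C\eps$. By Lemma \ref{verif}, $\E_T[\chi]=O(\eps)$ and $\E_T[(1-m)^2]\to0$. Note that $|u-w|=w|1-\ub|$ and $u|1-\ub|\le w|1-\ub|+w(1-\ub)^2$. So \eqref{ident} and the Cauchy--Schwarz inequality give
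\begin{equation}\label{small}
\E_T\Big[N-\int w+\int|u-w|+\int u|1-\ub|\Big]=o(N).
\end{equation}

\subsection{Blow-up at a random point}

Fix a large number $L$. Choose a point uniformly in $[0,T-L]\times D$ and make it the origin of time and space. Normalize $Z$ so that it equals $1$ at the new time $0$. Put $\|f\|_*=\int e^{-|y|}|f(y)|dy$, and realize the whole sequence on one probability space.

We use \eqref{small}, Proposition \ref{packing}(ii) and Fubini's theorem. After passing to a subsequence, almost surely there is a set $I\subset(0,L)$ of full measure with the following properties.
\begin{description}
\item[(a)] $Z\to1$ uniformly on $[0,L]$, and $\int_0^L(\|u-w\|_*+\|u(1-\ub)\|_*)ds\to0$.
\item[(b)] For $s\in I$, we have $m(s)\to1$ and $\|u(s)-w(s)\|_*\to0$. Moreover, for all $Q,\delta$, the packing $S(s)$ is $(Q,\delta)$-close-packed at $0$ with $\mathbf P$-probability tending to $1$.
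\end{description}
We fix such a sample, so that only the auxiliary randomness remains. Write $2-\ub=1+(1-\ub)$ in \eqref{path}. The heat flow is bounded for $\|\cdot\|_*$, so Duhamel's formula gives
\begin{equation}\label{sub}
\big\|\big(w(s+\tau)-e^\tau e^{\tau\eps^2\Delta}w(s)\big)_+\big\|_*\to0\qquad(s,\,s+\tau\in I,\ \tau>0).
\end{equation}
We need three lemmas. In all of them $s_0\in I\cap(0,1)$.

\begin{lemma}\label{L1}
Every subsequence has a further subsequence for which there is a nonrandom close packing $\Lambda$ such that $S(s)\to\Lambda$ locally, in $\mathbf P$-probability, for all $s\in I$ with $s\ge s_0$.
\end{lemma}

\dproof
Packings form a compact metrizable space under local convergence. By (b), a limit in law of $S(s)$ is a random close packing. Its restrictions to $K_k$ and to $\{|y|>k+2\}$ are independent.

On the other hand, a close packing is determined by its part outside any ball. To see this, let $\Lambda,\Lambda'$ agree outside a ball, and let $y\in\Lambda$. Choose periods $p$ of $\Lambda$ and $p'$ of $\Lambda'$ with $p$, $p'$ and $p+p'$ all large. Then $y+p$, $y+p+p'$ and $y+p'$ lie successively in both sets, so $y\in\Lambda'$.

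An injective Borel map has a Borel inverse. Hence the restriction of the limit to $K_k$ is independent of itself, and the limit is not random. Let $\Lambda$ be such a limit for $s_0$, and $\Lambda'$ one for $s>s_0$. The intensities converge vaguely to the counting measures of these sets. So \eqref{sub} gives $\Lambda'\subset\Lambda$, and hence $\Lambda'=\Lambda$.
\fproof

For $a\in\Lambda$, let $Y_a(s)$ be the first Poisson point to arrive in $K_{1/4}(a)$. For fixed $s$ these variables are independent, and $Y_a(s)$ has density proportional to $u(s)$ on that ball. With probability tending to $1$, it is the point of $S(s)$ near $a$.

\begin{lemma}\label{L2}
Suppose that $x_a\to a$ and that $(Y_a(s_0)-x_a)/\eps$ is tight. Along a further subsequence, for every $s\in I$ with $s>s_0$, the function
\[
\varphi^\eps_a(s,y)=\eps^d\big(u(s)1_{K_{1/4}(a)}\big)(x_a+\eps y)
\]
converges in $L^1$ to a probability density $\varphi_a(s)$. For such times $s<s+\tau$,
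\begin{equation}\label{sub2}
\varphi_a(s+\tau)\le e^\tau e^{\tau\Delta}\varphi_a(s).
\end{equation}
\end{lemma}

\dproof
The mass of $u(s)$ in $K_{1/4}(a)$ tends to $1$ and concentrates at $a$. The heat flow carries only $o(1)$ mass from outside this ball into $K_{1/8}(a)$. So \eqref{sub} gives
\[
\big\|\big(\varphi^\eps_a(s+\tau)-e^\tau e^{\tau\Delta}\varphi_a^\eps(s)\big)_+\big\|_1\to0 .
\]
Tightness therefore passes from $s_0$ to later times. Since the masses tend to $1$, we also get
\begin{equation}\label{equi}
\limsup\|\varphi_a^\eps(s+\tau)-e^{\tau\Delta}\varphi^\eps_a(s)\|_1\le2(e^\tau-1).
\end{equation}
Extract weak limits for a countable dense set of times $s$. For these times, $e^{\tau\Delta}\varphi_a^\eps(s)$ converges in $L^1$. By \eqref{equi}, $\varphi^\eps_a$ is then Cauchy in $L^1$ at every time in $I\cap(s_0,L)$.
\fproof

Let $W_a(s)$ and $\Pi_a(s)$ be the values of $W$ and $\Pi$ at $\varphi_a(s)$, computed with the pattern of $\Lambda$ at $a$. The next lemma shows that nothing is gained from reserves which move or pulsate.

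\begin{lemma}\label{L3}
With $C$ depending only on $d$,
\[
2\int_2^LW_a\,ds\ge r_d\Big(2L-C+\int_2^{L-1}\Pi_a\,ds\Big).
\]
\end{lemma}

\dproof
By \eqref{sub2}, $\|\varphi_a(s)\|_2\le C$ for $s\ge\frac32$. Also, $f(s)=\log\|\varphi_a(s)\|_2-s$ satisfies
\[
f(s+\tau)-f(s)\le\log\frac{\|e^{\tau\Delta}\varphi_a(s)\|_2}{\|\varphi_a(s)\|_2}.
\]
So $f$ is nonincreasing, and the spectral theorem gives $f'\le-\lambda(\varphi_a)$ almost everywhere. For $s'\in I\cap(L-1,L)$, \eqref{L2low} now gives
\[
\int_2^{L-1}\lambda(\varphi_a)ds\le L+C+\frac d2\log W_a(s')\le L+C+\frac2{r_d}W_a(s').
\]
Average over $s'$ and substitute $\lambda=\Pi_a+3-2W_a/r_d$.
\fproof

\subsection{The upper bound}

We call $u(t)$ \emph{$(Q,\delta)$-crystalline at $x$} if $\|u(t)-\Phi\|_{L^1(K_Q(x))}\le\delta$ for some $\delta$-crystal. Let $q$ be the probability that this fails at a uniformly chosen $(t,x)\in[0,T]\times D$.

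\begin{proposition}\label{upper}
For all $Q,\delta>0$ there is $c>0$ such that
\[
\cY(\xi)\le\ell-2d\,r_d\,\eps-c\,q\,\eps+o(\eps).
\]
\end{proposition}

\dproof
Fix a small $\delta_0$. In the random window put
\[
\mathcal E=\frac1{\rho L|K_L|}\int_0^L\frac{m(s)^2}\eps\ \mathbf E\sum_{\substack{v\in S(s)\cap K_L\\ v\ \delta_0\text{-regular}}}G(v)\ ds .
\]
Let $q'$ be the fraction of $(s,y)\in[0,L]\times K_L$ at which $u(s)$ is not $(Q,\delta)$-crystalline. By Proposition \ref{packing}(i) and \eqref{chi},
\begin{equation}\label{avg}
\E\mathcal E\le\frac{(1+o(1))\,\E_T[\chi]}{d(1-C\delta_0)\,\eps},\qquad \E q'=q+o(1).
\end{equation}
We shall prove that for each sample satisfying (a) and (b),
\begin{equation}\label{claim}
\liminf(\mathcal E-cq')\ge2r_d-C_Q/L,
\end{equation}
with $c\in(0,1]$ independent of $L$ and $\delta_0$. The proposition then follows from Fatou's lemma, \eqref{avg} and \eqref{V1}, on letting $L\to\infty$ and $\delta_0\to0$. The first passage to a subsequence is harmless, since it can be made inside any given subsequence.

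To prove \eqref{claim}, take a subsequence which attains the lower limit. We may assume that this limit is finite. By Fatou's lemma there is $s_0\in I\cap(0,1)$ at which the integrand of $\mathcal E$ is bounded along a further subsequence. Apply Lemma \ref{L1}.

\emph{The clusters have size $\eps$.} Let $a\in\Lambda\cap K_{L-1}$. At time $s_0$ we have $|Y_a-Y_{a'}|=1+O_{\mathbf P}(\eps)$ for each neighbour $a'$. By independence, the same holds for an independent copy $Y_a'$ of $Y_a$. Subtracting the squares gives
\[
(Y_a-Y_a')\cdot(Y_a+Y'_a-2Y_{a'})=O_{\mathbf P}(\eps).
\]
The second factor tends to $2(a-a')$, and these vectors span $\R^d$. Hence $Y_a-Y_a'=O_{\mathbf P}(\eps)$. So Lemma \ref{L2} applies, with $x_a$ the coordinatewise median of $Y_a(s_0)$. For neighbours $a,a'\in K_{L-1}$, we may also assume that $(|x_a-x_{a'}|-1)/\eps$ has a finite limit $k_{aa'}$.

\emph{The gaps dominate the widths.} Let $s\in I$, $s>s_0$, and $n=a'-a$. The variable $(|Y_a(s)-Y_{a'}(s)|-1)/\eps$ converges in law to
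\[
k_{aa'}+n\cdot(y_{a'}-y_a),
\]
where the $y_a$ are independent with densities $\varphi_a(s)$. This limit is nonnegative, because $S(s)$ is a packing. By independence, $k_{aa'}\ge h_{\varphi_a(s)}(n)+h_{\varphi_{a'}(s)}(-n)$. So the limit is at least
\[
\big[h_{\varphi_a(s)}(n)-n\cdot y_a\big]+\big[h_{\varphi_{a'}(s)}(-n)+n\cdot y_{a'}\big].
\]
Both brackets are nonnegative, and we keep only those belonging to sites in $K_{L-2}$. By \eqref{design}, the $z$ brackets at such a site $a$ add up to $zW_a(s)$. Each edge has weight $2/z$ in $\sum G(v)$. Fatou's lemma and Lemma \ref{L3} give
\begin{align}
\liminf\mathcal E&\ge\frac1{\rho L|K_L|}\sum_{a\in\Lambda\cap K_{L-2}}2\int_2^LW_a\,ds\nonumber\\
&\ge2r_d-\frac CL+\frac{r_d}{\rho L|K_L|}\sum_{a\in\Lambda\cap K_{L-2}}\int_2^{L-1}\Pi_a\,ds .\label{pen}
\end{align}

\emph{The remainder controls $q'$.} Let $s\in I\cap(2,L-1)$ and $y\in K_{L-Q-7}$. Suppose that $\Pi_a(s)\le\delta'$ for all $a\in\Lambda\cap K_{Q+5}(y)$, where $\delta'=\delta'(Q,\delta)$ is small. By Lemma \ref{shape}(iii), all these sites have the pattern of $\Lambda_d$. For $d=3$ this means that the layers meeting $K_{Q+4}(y)$ alternate. So $\Lambda$ agrees with a copy of $\Lambda_d$ on that ball. By the same lemma, each $\varphi_a(s)$ is close to a translate of $\psi_a$. Hence $u(s)$ is eventually $(Q,\delta)$-crystalline at $y$.

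By Markov's inequality, $\limsup q'$ is at most $C_Q/L$ plus $C_{Q,\delta}$ times the last term of \eqref{pen}. This proves \eqref{claim}.
\fproof

\noindent Proof of Theorem \ref{T1}.\quad
Take $\Theta=\kappa$ in Proposition \ref{constr}. Since $\beta|\log\eps|\to0$, the exponential term is $o(\eps)$. Letting $\kappa\to0$ gives the lower bound. Proposition \ref{upper}, applied to controls with $\cY(\xi)\ge\cY^*-\eps^2$, gives the upper bound.
\fproof

\noindent Proof of Theorem \ref{T2}.\quad
By Theorem \ref{T1} and Proposition \ref{upper}, $q\to0$ for every choice of its two parameters. Repeat the blow-up with $L=Q+2$. We may now add to (b) that, for each $s\in I$ and each $k$, $u(s)$ is eventually $(k,1/k)$-crystalline at $0$. It suffices to show that, for such a sample, every subsequence has a further subsequence along which \eqref{cr1} and \eqref{cr2} hold at $(t,x)=(1,0)$.

The packing $\Lambda$ in Lemma \ref{L1} is now a copy of $\Lambda_d$. The centres of the crystals at time $s_0$ satisfy the hypothesis of Lemma \ref{L2}, and the limits have the form $\varphi_a(s)=\psi_a(\cdot-c_a(s))$. By \eqref{equi}, $c_a$ extends continuously to $[s_0,L]$.

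Let $f_\eps$ be smooth functions supported in a fixed ball, with $f_\eps$ and $\eps^2\Delta f_\eps$ uniformly bounded and $f_\eps\ge0$. For $s<s'$ in $I$, \eqref{path} and (a) give
\begin{equation}\label{test}
\int_{(s,s']\times\R^d}f_\eps\,d\xi=\langle u(s)-u(s'),f_\eps\rangle+\int_s^{s'}\langle u,\eps^2\Delta f_\eps+f_\eps\rangle\,d\tau+o(1).
\end{equation}
We can pass to the limit in the time integral, by (a) and the bound on the local mass of $w$.

First take $f_\eps=f((\cdot-x_a)/\eps)$, with $f\ge0$ supported in the interior of $c_a(\tau)+P_a$ for all $\tau\in[s,s']$. Then $\langle\varphi_a,\Delta f+f\rangle=0$, so $\langle\varphi_a(s'),f\rangle\le\langle\varphi_a(s),f\rangle$. Let $\mathcal M$ be the compact set where $\psi_a$ is maximal. For $s'-s$ small, it follows that $c_a(s')+\mathcal M\subset c_a(s)+\mathcal M$. This forces $c_a(s')=c_a(s)$. So $c_a$ is constant, and after moving $x_a$ we may take $c_a=0$. This proves \eqref{cr1}.

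Next choose smooth functions $f_a$ with values in $[0,1]$, equal to $1$ near $\partial P_a$ and supported within $\delta$ of it. Choose $f\in C_c^\infty$ with $f\ge0$ and $f=1$ on $K_Q$. Use $f_\eps=f\cdot\big(1-\sum_af_a((\cdot-x_a)/\eps)\big)$ in \eqref{test}, with $s_0<s<1$ and $s'>Q+1$. The right side tends to
\[
(s'-s)\sum_af(a)\,\langle\Delta\psi_a+\psi_a,\,1-f_a\rangle .
\]
This is zero, since the measure $\Delta\psi_a+\psi_a$ is carried by $\partial P_a$. This proves \eqref{cr2}.
\fproof

\section{Stronger noise}

During a rare long run of bad conditions the stock stays below its threshold, and harvesting is costly. The clusters then spread, and they collide unless the reserves are far enough apart. We now make this precise.

\bigskip\noindent Proof of Theorem \ref{T3}.\quad
For the upper bound on $\ell-\cY^*$, use Proposition \ref{constr} with $\kappa=1$ and $\Theta=C\beta|\log\eps|$, $C$ large.

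Suppose that the lower bound fails. Along a subsequence there are then controls with $\ell-\cY(\xi)\le A\eps$, where $1\le A=o(\beta|\log\eps|)$. Put $\tau=\beta A$. The quantities $\beta$, $A$, $e^{\tau}$ and $e^{A/\beta}$ are all of the form $\eps^{o(1)}$. For small $\eps$, the left side of \eqref{V1} is at most $2A\eps$, and the left side of \eqref{V2} is at most $3\beta^4$.

\emph{Step 1: starting times.} Call $t$ \emph{suitable} if
\[
m(t)\le1-5\beta^2,\qquad(1-m(t))^2\le M\beta^4,\qquad\chi(t)\le MA\eps .
\]
By Markov's inequality, $m(t)\le1+3\beta^2$ with time-averaged probability at least $\frac23$. If also $B(t+\beta^2)-B(t)\le-12\beta$, then \eqref{dom} gives $m(t+\beta^2)\le e^{-7\beta^2}\le1-5\beta^2$. This Brownian event is independent of the past and has a fixed positive probability. So for a large absolute constant $M$, suitable times have time-averaged probability at least $c$.

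\emph{Step 2: many pairs are almost in contact.} Let $t$ be suitable. If $\beta_0$ is small, then $m(t)\ge\frac12$, and $N-\int w\le4MA\eps N$ by \eqref{chi}. Fix a small $\delta_0$. By Proposition \ref{packing}(ii), on average only $o(N)$ points of $S(t)$ fail to be $\delta_0$-regular. By part (i), on average at least $N/2$ points have a neighbour within $1+CA\eps$.

For $|x-y|\ge1$, integration over the two arrival times shows that the pair intensity of $S$ is
\[
\frac{u(x)u(y)}{\int_{K_1(x)\cup K_1(y)}u}\Big(\frac1{\ub(x)}+\frac1{\ub(y)}\Big)\le2w(x)w(y).
\]
Hence the integral of $w(x)w(y)$ over $\{1\le|x-y|\le1+CA\eps\}$ is at least $N/4$.

Put $u^\sharp=e^{-|\cdot|}*u(t)$. Let $f=w/2$ where $\ub\ge\frac12$ and $u^\sharp\le M'$, and let $f=0$ elsewhere. Then $f\le u(t)$. By \eqref{ident} and Markov's inequality, the discarded set has $w$-mass at most $(8M\beta^4+C/M')N$. Since $w$ has bounded local mass, a large $M'$ and a small $\beta_0$ give
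\begin{equation}\label{pairs}
\iint_{1\le|x-y|\le1+CA\eps}f(x)f(y)\,dx\,dy\ge N/32 .
\end{equation}

\emph{Step 3: a bad run.} Let $E_t$ be the event that $|\beta(B(t+s)-B(t))+3s|\le\beta^2$ for all $s\in[0,\tau]$. It is independent of the past. By scaling and the Cameron--Martin formula, its probability is at least $ce^{-CA/\beta}=\eps^{o(1)}$. Assume that $t$ is suitable and that $E_t$ occurs. For $s\le\tau$, \eqref{dom} gives
\begin{equation}\label{run}
m(t+s)\le1-4\beta^2,\qquad\int_{K_5(x)}u(t+s)\le CM'\quad\text{whenever }f(x)>0 .
\end{equation}
By Lemma \ref{scalar}, $g(x)\ge\ell/(x(2-x))$ on $(0,b]$, so $g-1\ge7\beta^4$ on $(0,1-3\beta^2]$. We claim that
\begin{equation}\label{cost}
\chi(t+\tau)+\int_{(t,t+\tau]}\big(g(m(s^-)+\eps^2)-1\big)d\Xi(s)\ge\eps^{1/4+o(1)}.
\end{equation}
This is clear if $\Xi(t+\tau)-\Xi(t)\ge\eps^{1/4}$, so suppose the contrary.

Start the diffusion generated by $\eps^2\Delta$ with initial density $f$, and kill it when it has moved a distance $1/20$. Let $f_1$ be its density at time $\tau$. Consider two independent copies started at a distance in $[1,1+CA\eps]$. They both survive and end at a distance in $[0.9,1)$ with probability at least $ce^{-CA^2/\tau}=\eps^{o(1)}$.

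Apply the Feynman--Kac and Duhamel formulas to \eqref{path}. By \eqref{run}, $\ub\le CM'$ along the surviving paths. So there is a deterministic $\vartheta=\eps^{o(1)}$ such that $u(t+\tau)\ge\vartheta f_1$ up to an error caused by harvesting, of mass at most $N\eps^{1/4+o(1)}$. Put $f_2=\min(u(t+\tau),\vartheta f_1)$. Since $f_1$ has bounded local mass, \eqref{pairs} gives
\begin{equation}\label{overlap}
\iint_{0.9\le|y-y'|<1}f_2(y)f_2(y')\,dy\,dy'\ge N\eps^{o(1)},\qquad m(t+\tau)\ge\eps^{o(1)}.
\end{equation}

Now construct $S(t+\tau)$. Suppose that the first two points to arrive in $K_3(x)$ are $y$ and then $y'\in K_1(x)$, with $0.9\le|y-y'|<1$. Then $y'$ is not kept, and it prevents every other point of $K_{0.9}(y')$ from being kept. So $S(t+\tau)$ has a hole of radius $0.9$, and it is not $(3,\frac1{10})$-close-packed at $x$. The pair $(y,y')$ has density $u(y)u(y')/(\int_{K_3(x)}u)^2$.

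Integrate over $x\in D$, and use \eqref{run}, \eqref{overlap} and Proposition \ref{packing}(ii). Since $R^{d-1}=o(\eps N)$, we get $N-\int w(t+\tau)\ge N\eps^{o(1)}$. By \eqref{chi}, $\chi(t+\tau)\ge\eps^{o(1)}$. This proves \eqref{cost}.

\emph{Step 4: conclusion.} Take expectations and average over $t\in[0,T-\tau]$. Steps 1 and 3, together with \eqref{V1}, give
\[
\eps^{1/4+o(1)}\le C(1+\tau)A\eps=\eps^{1+o(1)},
\]
a contradiction.
\fproof

\end{document}
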